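# Contextual Bandits with Adversarial Users: Sharp Limits and an Optimal Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems pool feedback from many users, some of whom may be manipulators. Kwon, Efroni, Caramanis and Mannor (2022) modeled this as a contextual bandit with $S$ contexts and $A$ actions, shared by $L$ users of whom an $\alpha$-fraction are adversarial. For polynomially many users, they placed the number of per-user interactions needed for an $\epsilon$-optimal policy between $\tilde\Omega(\min(S,A)\alpha^2/\epsilon^2)$ and $O(\min(S,A)\alpha/\epsilon^2)$. We determine this number up to universal constants, for every context distribution, every $L\gtrsim SA\log(SA)/\alpha$, and all $\epsilon$ below an explicit threshold. It is $\Theta(\alpha D/\epsilon^2)$, where $D$ is the value of a rate–distortion problem with rate $\ln(\alpha L)$. Neither earlier bound is tight: for $S=A$ and polynomially many users, the worst-case value of $D$ is of order $S\ln\ln S/\ln S$. We also show that a bounded third moment of the rewards changes $\alpha$ to $\alpha^2$, with bounds that match within a factor of $\log L$ for small $\epsilon$.

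## 1 Introduction

A recommendation platform sees each user only a limited number of times, so it must combine feedback across users. This gives influence to anyone who controls a block of accounts. Kwon et al. (2022) showed that such accounts sharply limit the benefit of a large user population. We ask exactly how much of the benefit survives.

**Problem Setup.** Good users draw contexts from a common distribution $\nu$ and share the same reward distributions, which have bounded means and variances. Up to $\alpha L$ users choose their contexts and rewards arbitrarily. The learner observes user identifiers and wants a near-optimal policy for the good users after $N$ interactions with each user.

**Goal of the Paper.** Kwon et al. prove two main bounds. First, let $\nu_{[1]}\ge\nu_{[2]}\ge\cdots$ be the sorted context probabilities. If $L\gtrsim SA\log(SA)/\alpha$, then $N=O(\alpha K(\nu)^2/\epsilon^2)$ suffices, where
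$$K(\nu)=\sum_{j\le \min(S,A)}\sqrt{\nu_{[j]}}+\Big(A\sum_{j>A}\nu_{[j]}\Big)^{1/2}\le 2\sqrt{\min(S,A)}.$$
Second, for uniform $\nu$, polynomial $L$ and any constant $b>0$, one needs $N=\Omega(\min(S,A)^{1-b}\alpha^2/\epsilon^2)$. This leaves open the power of $\alpha$, the optimality of $K(\nu)$, and the value of additional users. We settle all three.

**Main Results.** The answer is governed by
$$D_\ell(\nu)=\min\Big\{\sum_s\frac{\nu_s}{q_s}\ :\ q\in[1/A,1]^{S},\ \ \sum_s q_s\ln(Aq_s)\le\ell\Big\}.\tag{1}$$
Think of $q_s$ as the probability that a user is shown the best action in context $s$. The constraint describes the luck available among $e^\ell$ random policies. The objective is the variance of the resulting importance-weighted estimate. Put $\ell=\ln(\alpha L)$.

- **Fundamental Limits:** For small $\epsilon$, every algorithm needs $\Omega(\alpha D_\ell(\nu)/\epsilon^2)$ per-user interactions, even if it is adaptive and knows $\nu$. There is no upper restriction on $L$ (Theorem 4.1).
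- **Optimal Algorithm:** With the number of users that Kwon et al. require, $O(\alpha D_\ell(\nu)/\epsilon^2)$ interactions suffice. The algorithm explores non-adaptively and does not know $\nu$ (Theorem 5.1). Its running time is exponential. The worst-case complexity is therefore
$$\Theta\Big(\frac{\alpha}{\epsilon^2}\cdot\max\Big\{1,\ \min\Big\{A,\ \frac S\ell\ln\Big(e+\frac{A\ell}{S}\Big)\Big\}\Big\}\Big)\quad\text{for all }\epsilon\le\tfrac1{20}\sqrt{\alpha/\ell}.\tag{2}$$
- **Light-Tailed Rewards:** Kwon et al. also leave the power of $\alpha$ open for sub-Gaussian rewards. For small $\epsilon$ it is $\alpha^2$, and a bounded third moment is enough (Theorems 4.2 and 5.3).

### 1.1 Comparison to Previous Work

**Bandits with Adversarial Users.** To our knowledge, the bounds of Kwon et al. are the best available for this problem. We reuse three of their ideas: comparison with an uninformative system, a fixed random action for each user and context, and separate treatment of frequent and rare contexts. Later work studies regret under light-tailed noise. Mitra et al. (2022) obtain per-agent regret $\tilde O((\alpha+L^{-1/2})\sqrt{dN})$ for $d$-dimensional linear models, where a tabular problem has $d=SA$. Like them, we estimate values directly with scalar robust estimators. Y. Chen et al. (2022) obtain $\tilde O((\alpha+L^{-1/2})S\sqrt{AN})$ for tabular MDPs of constant horizon. In neither bound does the adversarial term improve with $L$.

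**Untrusted Batches.** With batches of size $n$, corruption costs about $\alpha/\sqrt n$ when learning a discrete distribution (Qiao and Valiant, 2018; Jain and Orlitsky, 2020). The corresponding term for means under bounded covariance is $\sqrt{\alpha/n}$ (see Aliakbarpour et al., 2026). In those problems the learner does not choose what a batch measures. That choice is what produces (1).

**Other Related Work.** Our algorithm uses trimmed means (Lugosi and Mendelson, 2021), doubly robust evaluation (Dudík et al., 2011), and rejection sampling of logged data (Li et al., 2011). Random policies play the role of a random codebook in rate–distortion theory (Shannon, 1959). Our attack is a sequential form of the usual mixture construction for Huber contamination (M. Chen et al., 2018). For light tails we analyze medians by normal approximation (Yin et al., 2018; Minsker, 2019), after adding noise (X. Chen et al., 2020).

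## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be the sets of contexts and actions, with $A\ge2$. A good user draws $s\sim\nu$ and is shown an action $a$. It returns an independent reward with mean $\mu(s,a)\in[-1,1]$ and variance at most $1$. Write $f(s,a)=\nu_s\mu(s,a)$. The value of a policy is $V^\pi=\sum_s\mathbb E_{a\sim\pi(s)}f(s,a)$, and $V^*=\max_\pi V^\pi$.

At most $\alpha L$ users are adversarial, where $0<\alpha\le1/3$ is known. Their identities are fixed before the learner draws its randomness. They may coordinate, and may use the history, the instance and the algorithm. Kwon et al. normalize all users to arrive equally often, and we do the same: there are $N$ rounds, and each user arrives once per round.

**Definition 2.1.** $N^*(\nu,\epsilon)$ is the least $N$ for which some algorithm, which may know $\nu$, returns $\hat\pi$ with $\mathbb P(V^*-V^{\hat\pi}\le\epsilon)\ge2/3$ for all reward distributions and all adversaries.

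**Notation.** The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. Let $\phi(x)=x\ln(Ax)$. It is convex and increasing on $[1/A,1]$, with $\phi(1/A)=0$. Let $\mathcal Q_\ell$ be the feasible set in (1) and $q^*$ a minimizer. Put
$$\kappa_\ell(\nu)=D_\ell(\nu)\min_{s:\nu_s>0}q_s^*\in[D_\ell(\nu)/A,\,1].$$
For $t\ge1$, convexity gives
$$q\in\mathcal Q_{t\ell}\quad\Longrightarrow\quad q':=q/t+(1-1/t)/A\in\mathcal Q_\ell\ \text{ and }\ q\le tq'.\tag{3}$$
In particular, $1\le D_{t\ell}\le D_\ell\le tD_{t\ell}$.

## 3 Warm Up: Two Base Cases

### 3.1 One Context: $S=1$

Suppose the best action always pays $0$. Every other action pays $-1/\Delta$ with probability $\Delta^2$ and $0$ otherwise. The gap is $\Delta$ and the variances are at most $1$.

A suboptimal action produces $N$ zeros with probability at least $1-N\Delta^2$. So if $N\Delta^2\le\alpha/2$, adversarial users can supply the missing penalties and make the best action look exactly like the others. This is the origin of $\alpha/\epsilon^2$.

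A trimmed mean matches this rate. We use it in the following *selection model*. Each user is selected independently with a known probability $\rho$, and each selected user has a real-valued report. Given the selected set, the good users' reports are i.i.d. with mean $\theta$. All other reports are arbitrary. Let $m=\rho L$. The *trimmed mean* removes the $\lceil1.3\alpha m\rceil$ largest and the $\lceil1.3\alpha m\rceil$ smallest reports, and averages the rest. It is $0$ if none remain.

**Lemma 3.1.** If good reports have variance at most $\sigma^2$, the trimmed mean is within $C\sigma\sqrt\alpha$ of $\theta$ with probability at least $1-Ce^{-c\alpha m}$.

This is a variant of the guarantee of Lugosi and Mendelson (2021). Appendix A gives a proof.

### 3.2 Many Contexts, Many Actions: $S=A$

Give every user a uniformly random deterministic policy. A typical user then agrees with a target policy $\pi$ on about one context, so only about $N/S$ of its interactions help to evaluate $\pi$.

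However, a fraction $k^{-O(k)}$ of the users agree with $\pi$ on $k$ contexts. With polynomially many users we can take $k\asymp\ln S/\ln\ln S$ and still have many such users for every $\pi$. The learner's coins decide who they are, so only about an $\alpha$-fraction of them are adversarial. Using only these users divides the variance by $k$. Program (1) extends this calculation.

**Proposition 3.2.** Let $\ell\ge\ln A$.

1. For every $\nu$, we have $K(\nu)^2/(4\ell+24)\le D_\ell(\nu)\le K(\nu)^2$.
2. The uniform distribution maximizes $D_\ell$. It has $\kappa_\ell=1$ and $D_\ell\asymp\max\{1,\min\{A,\frac S\ell\ln(e+\frac{A\ell}S)\}\}$.

For uniform contexts and $\ell=\ln(\alpha L)\ge\ln A$, this gives the following values.

| Regime | Order of $D_\ell$ |
|---|---|
| $S\ge A\ell$ | $A$ |
| $S=A\ge 3$ and $\alpha L\le S^{O(1)}$ | $S\ln\ln S/\ln S$ |
| $S\le A^{1-\Omega(1)}$ and $\alpha L\le A^{O(1)}$ | $S$ |
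| $\alpha L\ge A^{\Omega(S)}$ | $1$ |

## 4 Lower Bound

**Theorem 4.1.** Let $\alpha L\ge30$ and $\ell=\ln(\alpha L)$. For every $\nu$ and every $\epsilon\le\frac{\kappa_\ell(\nu)}{20}\sqrt{\alpha/\ell}$,
$$N^*(\nu,\epsilon)>\frac{\alpha D_\ell(\nu)}{720\,\epsilon^2}.$$

The same construction applies to binary rewards.

**Theorem 4.2.** Let $\alpha L\ge30$, $\ell=\ln L$ and $\epsilon\le\kappa_\ell(\nu)\alpha/(110\,\ell)$. Even if all rewards lie in $\{-1,1\}$, finding an $\epsilon$-optimal policy with probability $2/3$ requires $N\ge c\,\alpha^2D_\ell(\nu)/(\ell\epsilon^2)$.

### 4.1 The Hard Instance and the Attack

Delete contexts of probability zero, and write $D=D_\ell(\nu)$ and $\kappa=\kappa_\ell(\nu)$. Choose the gaps $\Delta_s=6\epsilon/(Dq_s^*)$. First-order optimality of $q^*$ says that $\sum_s\nu_sq_s/(q_s^*)^2\le D$ for all $q\in\mathcal Q_\ell$. Hence
$$\sum_s\nu_s\Delta_s=6\epsilon,\qquad\max_s\Delta_s=\frac{6\epsilon}\kappa,\qquad\max_{q\in\mathcal Q_\ell}\sum_s\nu_sq_s\Delta_s^2\le\frac{36\epsilon^2}D.\tag{4}$$

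Let $P_s$ and $P_s^0$ be finitely supported reward distributions, where the mean of $P_s$ exceeds that of $P^0_s$ by $\Delta_s$. Draw the best actions $a^*(s)$ independently and uniformly. An interaction is a *hit* if $a_t=a^*(s_t)$. We compare two systems. In both, all users draw their contexts from $\nu$.

In the *null system* $\mathbb P_0$, every reward in context $s$ is drawn from $P_s^0$. The transcript is therefore independent of $a^*$.

In the *planted system* $\mathbb P_1$, each user is adversarial independently with probability $\beta=\alpha/2$. Away from hits, everyone draws from $P_s^0$. On hits, good users draw from $P_s$. To define the attack, attach to each user a number $g$, initially $1-\beta$. On a hit in context $s$:

- If $gP_s\le P_s^0$ pointwise, the hit is *masked*. This forces $g<1$. An adversarial user draws from $(P_s^0-gP_s)/(1-g)$. After the reward $r$ is seen, $g$ becomes $gP_s(r)/P_s^0(r)$.
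- Otherwise the hit is *unmasked*. An adversarial user draws from $P_s$, and $g$ is unchanged.

Given $a^*$, the likelihood of a transcript factors over the users' types. By Bayes' rule, $g$ is thus the conditional probability that the user is good. Consequently, given $a^*$ and the past, the next reward has law $P_s$ on an unmasked hit and law $P_s^0$ on every other step. The number $g$ depends only on $a^*$ and the transcript, so it is also defined under $\mathbb P_0$.

### 4.2 Bounding the Number of Hits

Define the *exposure* of user $i$ as $W_i=\sum_t\Delta_{s_t}^2$, summed over its hits. Masking is likely to succeed while the exposure is small. The next lemma controls the exposure for every algorithm.

**Lemma 4.3.** Suppose $w>0$ satisfies $36\epsilon^2/\kappa^2\le w/(5\ell)$ and $N\le wD/(360\epsilon^2)$. Then $\ln\mathbb E_0\exp(5\ell W_i/w)\le e\ell$ for every user $i$.

Appendix B proves the lemma and deduces both theorems.

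## 5 Main Algorithm

The algorithm has two phases of $n=\lfloor N/2\rfloor$ rounds. Put $\tau=\alpha/n$ and $\ell=\ln(\alpha L)$. At the start of each phase, every user $i$ receives a fresh uniformly random policy $\pi_i\in\mathcal A^{\mathcal S}$, which is played throughout the phase. Within a phase, let
$$Y_i(s)=\frac1n\sum_{t:\,i_t=i}r_t\mathbf 1\{s_t=s\}.$$

The first phase builds a pilot estimate of $f$ and approximately solves (1). Let $\mathcal G$ be the set of $q\in\mathcal Q_\ell$ whose coordinates lie in $\{1/A,2/A,4/A,\dots\}$. Note that $|\mathcal G|\le A^S$.

> **Algorithm 1 (Pilot estimate and design).**
> 1. Run the first phase.
> 2. Let $\hat f(s,a)$ be the trimmed mean of $Y_i(s)$ over the users with $\pi_i(s)=a$.
> 3. For $q\in\mathcal G$, let $\hat d(q)$ be the trimmed mean, over all users, of $\frac1n\sum_{t:i_t=i}\min(1/q_{s_t},1/\tau)$.
> 4. Return $\hat f$ and a minimizer $\hat q$ of $\hat d$.

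**Blocks and groups.** Discard the contexts in $U=\{s:\hat q_s<\tau\}$. Split the rest into the *tail* $T$, where $\hat q_s=1/A$, and the *head* $H$, where $\hat q_s\ge2/A$.

Sort $H$ by decreasing $\hat q_s$ and cut it into consecutive *blocks*. Close a block $B$ as soon as its mass $w_B=\sum_{s\in B}\hat q_s$ reaches $1$. Then $w_B<2$, and only the last block can have $w_B<1$. Set
$$u_B=\max_{s\in B}\hat q_s,\qquad\rho_B=\frac{w_B}{Au_B}\prod_{s\in B}\Big(1+\frac{\hat q_s}{Au_B}\Big)^{-1},\qquad R=\max\{eA,(\alpha L)^{1/4}\}.$$
Pack consecutive blocks into *groups*. Start a new group whenever the next block would bring the product of the current group's $\rho_B$ below $1/R$. The tail forms one further group. We identify a group with its set of contexts.

> **Algorithm 2 (Robust evaluation on agreeing users).**
> 1. Run Algorithm 1, form the groups, and run the second phase.
> 2. For each group $G$ and each $\pi\in\mathcal A^G$, mark contexts and select users as follows.
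>    - *Head group.* For each user $i$ and each $s\in B\subseteq G$ with $\pi_i(s)=\pi(s)$, mark $s$ independently with probability $A\hat q_s/(Au_B+\hat q_s)$. Select $i$ if every block of $G$ has exactly one mark. Put $\bar q_s=\hat q_s/w_B$.
>    - *Tail.* Mark every $s\in T$ with $\pi_i(s)=\pi(s)$, and select all users. Put $\bar q_s=1/A$.
> 3. Let $\xi_{is}$ be the indicator of a mark. Let $\hat V_G(\pi)$ be the trimmed mean, over the selected users, of
> $$Z_i=\sum_{s\in G}\Big[\hat f(s,\pi(s))+\frac{\xi_{is}}{\bar q_s}\big(Y_i(s)-\hat f(s,\pi(s))\big)\Big].$$
> 4. Return a policy $\hat\pi$ that maximizes $\hat V_G$ on each group and is arbitrary on $U$.

The pilot estimate is needed because the marked set is random. Without it, the variance of $Z_i$ would not tend to zero as $n$ grows.

**Theorem 5.1.** There is a universal constant $C_0$ such that the following holds. Let $\alpha L\ge C_0SA\ln(SA)$, $\ell=\ln(\alpha L)$ and $N\ge2$. For every instance and every adversary, with probability at least $9/10$, Algorithm 2 returns $\hat\pi$ with
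$$V^*-V^{\hat\pi}\le C\sqrt{\alpha D_\ell(\nu)/N}.$$

The proof is in Appendix C. Combining it with Theorem 4.1 and Proposition 3.2 gives the characterization.

**Corollary 5.2.** Let $\alpha L\ge C_0SA\ln(SA)$ and $\ell=\ln(\alpha L)$. For every $\nu$ and every $\epsilon\le\frac{\kappa_\ell(\nu)}{20}\sqrt{\alpha/\ell}$,
$$N^*(\nu,\epsilon)\asymp\frac{\alpha D_\ell(\nu)}{\epsilon^2}.$$
The worst case over $\nu$ is given by (2), whether or not the learner knows $\nu$.

Replacing trimmed means by smoothed medians handles light tails.

**Theorem 5.3.** Suppose the good users' rewards also satisfy $\mathbb E|r|^3\le\gamma$ for every context and action. Let $\alpha^2L\ge C_0SA\ln(SA)$ and $\ell=\ln(\alpha^2L)$. There is an algorithm, not knowing $\nu$, such that with probability at least $9/10$,
$$V^*-V^{\hat\pi}\le C_\gamma\Big(\alpha\sqrt{\frac{D_\ell(\nu)}N}+\frac{\min(S,A)\sqrt\ell}N\Big).$$

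### 5.1 Discussion

**Tightness on $\alpha$:** In the finite-variance model the dependence on $\alpha$ is linear. Under Theorem 5.3, $N=O(\alpha^2D_\ell/\epsilon^2)$ suffices once $\epsilon\le\alpha^2D_\ell/(\min(S,A)\sqrt\ell)$. If also $L\ge\alpha^{-3}$, then $D_\ell\asymp D_{\ln L}$ by (3), so Theorem 4.2 matches this within $O(\ln L)$ for small $\epsilon$. We do not close that last factor.

**The Quantity $K(\nu)$:** By Proposition 3.2 and Theorem 4.1, the guarantee of Kwon et al. is within $O(\ln(\alpha L))$ of optimal for every $\nu$ and small $\epsilon$. The case $S=A$ shows that it can lose a factor of order $\ln(\alpha L)/\ln\ln(\alpha L)$.

**Computation:** Algorithm 2 enumerates designs and policies, whereas the algorithm of Kwon et al. runs in polynomial time. Our results determine the statistical complexity only.

## 6 Future Work

It is open whether the rate in Corollary 5.2 can be attained in polynomial time, already for $S=A$. Other directions are the exact order for light-tailed rewards, the regime of fewer than $SA/\alpha$ users, and an analogue of (1) for Markov decision processes.

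## Appendix A: Deferred Proofs for Section 3

### A.1 Proof of Lemma 3.1

We may assume $\alpha m\ge100$, since otherwise the claim is vacuous for large $C$. We may also assume $\sigma>0$. Put $h=10\sigma/\sqrt\alpha$. For a report $x_i$, let $y_i$ be the projection of $x_i-\theta$ onto $[-h,h]$. A good report satisfies
$$\mathbb P(|x_i-\theta|>h)\le\alpha/100,\qquad|\mathbb Ey_i|\le\sigma^2/h=\sigma\sqrt\alpha/10,\qquad\mathbb Ey_i^2\le\sigma^2.$$
By the Chernoff and Bernstein inequalities, the following all hold with probability at least $1-Ce^{-c\alpha m}$:

- between $0.99m$ and $1.01m$ users are selected;
- at most $1.1\alpha m$ of them are adversarial;
- at most $0.1\alpha m$ good reports have $|x_i-\theta|>h$;
- the sum of $y_i$ over good reports is at most $m\sigma\sqrt\alpha$ in absolute value.

On this event at most $1.2\alpha m$ reports lie outside $[\theta-h,\theta+h]$. So every retained report has $x_i-\theta=y_i$. The set of retained reports and the set of good reports differ in at most $2\lceil1.3\alpha m\rceil+1.1\alpha m\le4\alpha m$ elements. At least $0.99m-2.6\alpha m-2\ge m/10$ reports are retained. The error is therefore at most $10(\sigma\sqrt\alpha+4\alpha h)=410\sigma\sqrt\alpha$. ∎

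### A.2 Proof of Proposition 3.2

*Part 1.* Write $D=D_\ell(\nu)$. Let $F$ contain the $\min(S,A)$ most probable contexts, and let $z=\sum_{s\in F}\sqrt{\nu_s}$. Take $q_s=\max(1/A,\sqrt{\nu_s}/z)$ on $F$ and $q_s=1/A$ elsewhere. Then $\sum_s\phi(q_s)\le\ln A\le\ell$, so $D\le z^2+A\nu(F^c)\le K(\nu)^2$.

Conversely, let $J=\{s:q^*_s\ge e/A\}$. Feasibility gives $\sum_Jq_s^*\le\ell$, and so $\sum_Fq^*_s\le\ell+e$. By Cauchy–Schwarz, $z^2\le(\ell+e)D$ and $\sum_J\sqrt{\nu_s}\le\sqrt{\ell D}$. Outside $F$ we have $\sqrt{\nu_s}\le z/A$. Thus
$$A\nu(F^c)\le A\nu(J^c)+z\sum_{s\in J}\sqrt{\nu_s}\le eD+(\ell+e)D.$$
It follows that $K(\nu)^2\le4(\ell+2e)D\le(4\ell+24)D$.

*Part 2.* Let $q_0$ be the largest number for which the constant vector $q_0$ is feasible. Then $D_\ell(\nu)\le1/q_0$ for every $\nu$. For uniform $\nu$, symmetry and strict convexity make this vector the minimizer. So equality holds and $\kappa_\ell=1$.

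Finally, $1/q_0=\max(1,A/u)$, where $u\ge1$ solves $u\ln u=x$ with $x=A\ell/S$. The formula follows from $u\asymp\max\{1,x/\ln(e+x)\}$. ∎

## Appendix B: Deferred Proofs in Section 4

### B.1 Proof of Lemma 4.3

Put $\lambda=5\ell/w$ and $x_s=2\lambda N\nu_s\Delta_s^2$. The hypotheses and (4) give
$$\lambda\Delta_s^2\le1\ \text{ for all }s,\qquad\sum_sq_sx_s\le\ell\ \text{ for all }q\in\mathcal Q_\ell.\tag{5}$$

Let $n_{s,a}$ count the interactions of user $i$ with context $s$ and action $a$, and let $n_s=\sum_an_{s,a}$. Under $\mathbb P_0$ the transcript is independent of $a^*$. Since $y\mapsto e^y-1$ is superadditive on $[0,\infty)$,
$$\mathbb E_0[e^{\lambda W_i}\mid\text{transcript}]=\prod_s\Big(1+\frac1A\sum_a\big(e^{\lambda\Delta_s^2n_{s,a}}-1\big)\Big)\le\mathbb E_\xi\exp\Big(\lambda\sum_s\xi_s\Delta_s^2n_s\Big),$$
where the $\xi_s$ are auxiliary independent Bernoulli$(1/A)$ variables.

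The right side no longer involves the actions, and $(n_s)$ is multinomial. Fix $\xi$ and use $e^y-1\le2y$ on $[0,1]$. The expectation of the exponential over the contexts is
$$\Big(1+\sum_s\nu_s\xi_s\big(e^{\lambda\Delta_s^2}-1\big)\Big)^N\le\exp\Big(\sum_s\xi_sx_s\Big).$$

The Gibbs variational formula gives $\ln\mathbb Ee^{x_s\xi_s}=\max_{u\in[0,1]}\{ux_s-\mathrm{kl}(u,1/A)\}$, where $\mathrm{kl}$ is the binary relative entropy. Given $u$, set $q=\max(u/e,1/A)$. Then $u\le eq$. Using $(1-u)\ln(1-u)\ge-u$, we also have
$$\mathrm{kl}(u,1/A)\ge\max\{0,\ u\ln(Au)-u\}=e\,\phi(q).$$
Therefore
$$\ln\mathbb E_0e^{\lambda W_i}\le e\max_{q\in[1/A,1]^S}\sum_s\big(q_sx_s-\phi(q_s)\big).$$
If $q\in\mathcal Q_\ell$, the sum is at most $\ell$ by (5). Otherwise $\sum_s\phi(q_s)=t\ell$ with $t>1$. Then (3) and (5) give $\sum_sq_sx_s\le t\ell$, so the sum is at most $0$. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

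Regard $\mathbb P_0$ and $\mathbb P_1$ as laws of $(a^*,\text{transcript},\hat\pi)$. We first show that it suffices to prove
$$d_{TV}(\mathbb P_0,\mathbb P_1)\le1/20.\tag{6}$$

By (4), $\hat\pi$ is $\epsilon$-optimal for the planted instance exactly when $\sum_s\nu_s\Delta_s\hat\pi(a^*(s)\mid s)\ge5\epsilon$. Under $\mathbb P_0$ this sum has mean $6\epsilon/A\le3\epsilon$, so the event has probability at most $3/5$.

Under $\mathbb P_1$, more than $\alpha L$ users are adversarial with probability at most $e^{-\alpha L/6}\le e^{-5}$. A valid algorithm would thus succeed with probability at least $2/3-e^{-5}>3/5+1/20$. This contradicts (6).

**Theorem 4.1.** Let $P_s$ be the point mass at $0$. Let $P_s^0$ give $-1/\Delta_s$ with probability $\Delta_s^2$ and $0$ otherwise. Suppose $N\le\alpha D/(720\epsilon^2)$. The hypotheses of Lemma 4.3 then hold with $w=\beta$. In particular $\Delta_s<1$, so the rewards satisfy the mean and variance bounds.

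Suppose user $i$ has an unmasked hit in context $s$. Then
$$1-\Delta_s^2<g\le(1-\beta)\prod_{\text{earlier hits of }i}(1-\Delta_{s_t}^2)^{-1}.$$
Since $\prod_j(1-p_j)\ge1-\sum_j p_j$, this forces $W_i>\beta$.

Couple the two systems maximally, one step at a time. They can separate only at an unmasked hit, and there with probability $d_{TV}(P_s,P_s^0)=\Delta_s^2$. Let $\lambda=5\ell/\beta$. For $y\ge\beta$ we have $y\le\beta e^{\lambda(y-\beta)}$. By Lemma 4.3,
$$d_{TV}(\mathbb P_0,\mathbb P_1)\le\sum_i\mathbb E_0\big[W_i\mathbf 1\{W_i>\beta\}\big]\le\beta L\,e^{(e-5)\ell}\le\frac1{2\alpha L}\le\frac1{60}.$$
This proves (6). ∎

**Theorem 4.2.** Let $P_s^0$ and $P_s$ be the distributions on $\{-1,1\}$ with means $0$ and $\Delta_s$. Take $w=\beta^2/(16\ell)$ and suppose $N\le wD/(360\epsilon^2)$. The bound on $\epsilon$ gives the other hypothesis of Lemma 4.3, and also $\Delta_s\le\beta/2$.

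Fix a user $i$. Let $X_j$ and $W_{i,j}$ be the sums of $r_t\Delta_{s_t}$ and of $\Delta_{s_t}^2$ over the hits among its first $j$ interactions. Before its first unmasked hit,
$$g=(1-\beta)\prod_{\text{hits}}(1+r_t\Delta_{s_t})\le e^{X_j-\beta}.$$
An unmasked hit requires $g(1+\Delta_s)>1$, and hence $X_j>\beta/2$.

Under $\mathbb P_0$, the process $\exp(\eta X_j-\eta^2W_{i,j}/2)$ is a supermartingale. Apply the maximal inequality with $\eta=\beta/(2w)$, and then Lemma 4.3:
$$\mathbb P_0\big(\max_jX_j>\beta/2\big)\le e^{-\beta^2/(8w)}+\mathbb P_0(W_i>w)\le e^{-2\ell}+e^{(e-5)\ell}\le2/L^2.$$
The systems agree until the first unmasked hit. So $d_{TV}(\mathbb P_0,\mathbb P_1)\le2/L$, which proves (6) because $L\ge90$. ∎

## Appendix C: Deferred Details in Section 5

### C.1 Properties of the Groups

**Lemma C.1.** For every $\hat q\in\mathcal G$:

1. $|H|\le\min(S,A\ell)$, and there are at most $30$ groups.
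2. For fixed $G$ and $\pi$, users are selected independently with a known common probability $\rho\ge1/R$.
3. Given that $i$ is selected, the indicators $(\xi_{is})_{s\in G}$ have means $\bar q_s\ge\hat q_s/2$ and nonpositive pairwise covariances.

*Proof.* Each head context has $\phi(\hat q_s)\ge(2\ln2)/A>1/A$. This gives the bound on $|H|$.

A context $s\in B$ is marked with probability $\hat q_s/(Au_B+\hat q_s)$, that is, with odds $\hat q_s/(Au_B)$. Marks are independent and depend only on the learner's coins. So $B$ has exactly one mark with probability $\rho_B$. Given this, the mark is at $s$ with probability $\hat q_s/w_B$.

Given selection, different blocks remain independent and marks within a block are mutually exclusive. In the tail the marks are independent. This proves part 3.

Since $u_B\le w_B<2\le Au_B$,
$$\rho_B\ge\frac{w_B}{Au_B}\,e^{-w_B/(Au_B)}\ge\frac{w_B}{eAu_B}\ge\frac1{eA}\ge\frac1R.$$
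Every block therefore fits in a group, which proves part 2.

Let $B$ be a block other than the first or last, and let $B'$ precede it. Then $w_B,w_{B'}\ge1$, and $\hat q_s\ge u_B$ on $B'$. Hence
$$\ln(1/\rho_B)\le1+\ln(Au_B)\le3\ln(Au_B)\le3\sum_{s\in B'}\phi(\hat q_s).$$
Summing over all blocks gives $\sum_B\ln(1/\rho_B)\le3\ell+2\ln(eA)\le14\ln R$. Any two consecutive head groups contribute more than $\ln R$ to this sum. So there are fewer than $29$ head groups. ∎

### C.2 Proof of Theorem 5.1

Write $D=D_\ell(\nu)$. We assume that every application of Lemma 3.1 succeeds, and bound the failure probability at the end.

**Guarantees for the First Phase.** Good rewards satisfy $\mathbb Er^2\le2$. For a good user with $\pi_i(s)=a$, the variable $Y_i(s)$ has mean $f(s,a)$ and variance at most $2\nu_s/n$. Lemma 3.1 with $\rho=1/A$ gives
$$|\hat f(s,a)-f(s,a)|\le C\sqrt{\tau\nu_s}\quad\text{for all }s,a.\tag{7}$$

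Let $d(q)=\sum_s\nu_s\min(1/q_s,1/\tau)$. The good reports defining $\hat d(q)$ have mean $d(q)$ and variance at most $d(q)/(n\tau)=d(q)/\alpha$. Lemma 3.1 with $\rho=1$ gives
$$|\hat d(q)-d(q)|\le C\sqrt{d(q)}\le d(q)/2+C'\quad\text{for all }q\in\mathcal G.\tag{8}$$
Rounding $q^*$ down gives $q^\circ\in\mathcal G$ with $d(q^\circ)\le2D$. Since $\hat q$ minimizes $\hat d$ and $D\ge1$, we get $d(\hat q)\le3d(q^\circ)+4C'\le CD$. Equivalently,
$$\frac{\nu(U)}\tau+\sum_{s\notin U}\frac{\nu_s}{\hat q_s}\le CD.\tag{9}$$

**Guarantees for the Second Phase.** Condition on the first phase, and fix $G$ and $\pi$. The good users' new policies, coins and data are i.i.d. By Lemma C.1, the selection model applies. Write $\delta_s=f(s,\pi(s))-\hat f(s,\pi(s))$ and $V_G(\pi)=\sum_{s\in G}f(s,\pi(s))$.

Consider a selected good user with marks $\xi$. In every marked context it is shown $\pi(s)$. Given $\xi$, its report $Z$ is therefore a constant plus the average of $n$ independent copies of
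$$x=r\,\mathbf 1\{s\in G\}\,\xi_s/\bar q_s,\tag{10}$$
where $s\sim\nu$ and $r$ is a reward of action $\pi(s)$. It follows that
$$\mathbb E[Z\mid\xi]=\sum_{s\in G}\Big(\hat f(s,\pi(s))+\frac{\xi_s\delta_s}{\bar q_s}\Big).$$
By part 3 of Lemma C.1,
$$\mathbb EZ=V_G(\pi),\qquad\mathbb Ex^2\le2\sum_{s\in G}\frac{\nu_s}{\bar q_s},\qquad\mathrm{Var}(\mathbb E[Z\mid\xi])\le\sum_{s\in G}\frac{\delta_s^2}{\bar q_s}.\tag{11}$$
The law of total variance, together with (7) and (9), gives $\mathrm{Var}(Z)\le CD/n$. Lemma 3.1 then gives $|\hat V_G(\pi)-V_G(\pi)|\le C\sqrt{\tau D}$ for all $G$ and $\pi$.

There are at most $30$ groups, so
$$V^*-V^{\hat\pi}\le C\sqrt{\tau D}+2\nu(U)\le C\big(\sqrt{\tau D}+\tau D\big).$$
The left side is at most $2$, so it is also at most $C\sqrt{\tau D}$.

**Failure Probability.** A union bound over all applications of Lemma 3.1 gives at most
$$C\big(SAe^{-c\alpha L/A}+A^Se^{-c\alpha L}+A^{|H|}e^{-c\alpha L/R}\big).$$
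The first two terms tend to zero uniformly as $C_0$ grows. For the third there are two cases.

- If $R=eA$, then $\alpha L/R\ge C_0S\ln(SA)/e$, while $|H|\ln A\le S\ln A$.
- Otherwise $A\le(\alpha L)^{1/4}$. Then $|H|\ln A\le(\alpha L)^{1/4}\ell^2$, while $\alpha L/R=(\alpha L)^{3/4}$ and $\alpha L\ge C_0$.

In both cases the total is below $1/10$ for large $C_0$. ∎

### C.3 Proof of Theorem 5.3

A *smoothed median at scale $\sigma$* adds independent $\mathcal N(0,\sigma^2)$ noise to each report and takes the median.

**Lemma C.2.** In the selection model, suppose each good report $Z$ comes with an auxiliary variable $\xi$. Suppose that, given $\xi$, the report is a constant plus the average of $n$ independent copies of a variable $x$. Assume
$$\mathbb Ex^2\le v,\qquad\mathbb E|x|^3\le bv,\qquad\mathrm{Var}(\mathbb E[Z\mid\xi])\le\zeta^2.$$
If $\sigma^2\asymp v/n$, then with probability at least $1-Ce^{-c\alpha^2m}$ the smoothed median is within $C(\alpha\sqrt{v/n}+b/n+\zeta)$ of $\theta$.

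*Proof.* Let $\tilde Z$ be a smoothed good report. Put $\eta=\alpha\sigma+b/n+\zeta$ and $y=C_1\eta$. We claim that $\mathbb P(\tilde Z\le\theta+y)\ge1/2+\alpha$ when $C_1$ is large.

We have $\mathrm{Var}(\tilde Z)\le C(\sigma^2+\zeta^2)$. By Chebyshev's inequality there is a constant $C_2$ such that the probability is at least $5/6$ whenever $y\ge C_2\max(\sigma,\zeta)$. Taking $C_1\ge C_2$, it remains to treat $y<C_2\sigma$.

The probability equals $\mathbb E\,\Phi((\theta+y-Z)/\sigma)$, where $\Phi$ is the standard normal distribution function. Given $\xi$, replace the $n$ centered summands one at a time by Gaussians of the same variance. By third-order Taylor expansion, this changes the expectation by at most $C\,\mathbb E|x|^3/(n^2\sigma^3)\le Cb/(n\sigma)$. Replacing $\mathbb E[Z\mid\xi]$ by $\theta$ changes it by at most $\zeta/\sigma$.

What remains is $\mathbb E\,\Phi\big(y/\sqrt{\sigma^2+\sigma_\xi^2}\big)$, where $\sigma_\xi^2=\mathrm{Var}(Z\mid\xi)$. The integrand is always at least $1/2$. By Markov's inequality, $\sigma_\xi^2\le2v/n$ with probability at least $1/2$. So this expectation is at least $1/2+cy/\sigma$, where $c$ depends on $C_2$ but not on $C_1$. Hence, for large $C_1$,
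$$\mathbb P(\tilde Z\le\theta+y)\ge\tfrac12+(cC_1-C)\eta/\sigma\ge\tfrac12+\alpha.$$

The number of smoothed good reports at most $\theta+y$ is binomial, with mean at least $(1-\alpha)(\frac12+\alpha)m\ge(\frac12+\frac\alpha6)m$. By Chernoff bounds, with probability at least $1-Ce^{-c\alpha^2m}$ this number exceeds $(\frac12+\frac\alpha{12})m$, and at most $(1+\frac\alpha6)m$ users are selected. The median is then at most $\theta+y$. The other side is symmetric. ∎

We now prove the theorem. Constants in error bounds may depend on $\gamma$. Let $M=\min(S,A)$ and use four phases of $n=\lfloor N/4\rfloor$ rounds. We may assume $n\ge4M$, since otherwise the bound is trivial. Use $\ell=\ln(\alpha^2L)$, $D=D_\ell(\nu)$ and $R=\max\{eA,(\alpha^2L)^{1/4}\}$. Lemma C.1 holds with the same proof. Each phase is analyzed conditionally on the earlier ones.

**Design.** Compute $\hat q$ as in Algorithm 1, but minimize only over vectors whose coordinates are all at least $1/(4M)$. The constant vector $1/M$ is feasible, because its cost is at most $\ln A$. Averaging it with $q^*$ and rounding down gives an admissible $q^\circ\ge q^*/4$. So (8) again yields $d:=d(\hat q)\le CD$.

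Since $\tau\le1/(4M)$, the set $U$ is empty and $d=\sum_s\nu_s/\hat q_s$. All reports defining $\hat d$ are at least $1$, so (8) also gives $\hat d(\hat q)\asymp d$.

In the same phase, let $\hat\nu_s\ge0$ be the trimmed mean of the users' empirical frequencies of $s$. Lemma 3.1 gives $|\hat\nu_s-\nu_s|\le C\sqrt{\nu_s/n}$. Hence $\hat\nu_s+1/n\asymp\nu_s+1/n$.

**Pilot.** Compute $\hat f(s,a)$ as in Algorithm 1, using smoothed medians with $\sigma^2=(\hat\nu_s+1/n)/n$. Lemma C.2 applies with $v=2(\nu_s+1/n)$, $b=\gamma$ and $\zeta=0$. It gives
$$|\hat f(s,a)-f(s,a)|\le C\big(\alpha\sqrt{\nu_s/n}+1/n\big).$$

**Head.** Evaluate the head groups as in Algorithm 2, using smoothed medians with $\sigma^2=\hat d(\hat q)/n$. By (10), (11) and $\bar q_s\ge1/(8M)$, Lemma C.2 applies with
$$v=4d,\qquad b=CM,\qquad\zeta^2=C\Big(\frac{\alpha^2d}n+\frac{M|H|}{n^2}\Big).$$
Since $|H|\le M\ell$, every estimate has error at most $C(\alpha\sqrt{D/n}+M\sqrt\ell/n)$.

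**Tail.** Play a fresh uniformly random action at every interaction. For $\pi\in\mathcal A^T$, take the smoothed median over all users, with the same $\sigma$, of
$$\frac An\sum_{t:i_t=i}r_t\mathbf 1\{s_t\in T,\ a_t=\pi(s_t)\}.$$
Good reports have mean $V_T(\pi)$. The tail is nonempty only if $A\le4M$, and $A\nu(T)\le d$. So Lemma C.2 applies with $v=2d$, $b=CM$ and $\zeta=0$, and gives the same error bound.

The union bound of Appendix C.2 holds with $\alpha^2L$ in place of $\alpha L$. Maximizing the estimated value on each of the at most $30$ groups proves the theorem. ∎
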